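\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ps}{\frac pn\sum_i}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\hT}{\widehat\Theta}

\begin{document}
\title{A Tight and Efficient Convex Relaxation of Tyler's Estimator under Convex Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a $p\times p$ elliptical shape matrix that lies in a known convex set, from $n$ samples. Soloveychik and Wiesel proposed COCA, a convex relaxation of moment matching for Tyler's equation. They proved that it is tight without constraints and consistent with constraints, and left its efficiency open. We weight the norm and the normalization of COCA by Tyler's estimator, and prove that the relaxation is then exactly tight for every convex set and every $n>p$. We replace consistency by a finite sample error bound whose leading term is the Cram\'er--Rao bound times $1+O(\sqrt{p/n})$, for any number of parameters and any condition number. For affine structures of fixed dimension, a second pass attains the Cram\'er--Rao bound even when $p/n\to\gamma\in(0,1)$. In this regime the classically efficient RCOMET estimator loses a factor $(1+\gamma)/(1-\gamma)^3$. Finally, we describe the limit of COCA for an arbitrary norm. With the Frobenius norm it is not efficient, and for Toeplitz matrices it can lose a factor of order $p$.
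\end{abstract}

\section{Introduction}
Covariance estimates in signal processing often have to cope with heavy tails and with a shortage of samples. Tyler's estimator \cite{tyler} deals with the tails, since its law is the same in all elliptical populations with a given shape. Prior structure, such as a Toeplitz or banded form, deals with the shortage. The two are hard to combine, because Tyler's negative log-likelihood is not convex in the matrix on which the structure is imposed.

Soloveychik and Wiesel \cite{sw} approached this problem through moment matching. Their COCA estimator minimizes a norm of the residual of Tyler's equation, after the equations defining the sample weights are relaxed to inequalities. They proved that COCA equals Tyler's estimator when there is no structure, and that it is consistent under convex structure for fixed $p$. They gave no rate. They left efficiency as an open question, expecting a negative answer and suggesting that an adaptive norm could come close.

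Later work turned to other estimators. Sun, Babu and Palomar \cite{sbp} applied majorization--minimization to the constrained likelihood, without a global guarantee. Yi and Tyler \cite{yt} gave a convergent algorithm for geodesically convex constraints. M\'eriaux et al.\ \cite{rcomet,sesame} introduced the weighted projections RCOMET and SESAME and proved their asymptotic efficiency for fixed $p$. To our knowledge these are the strongest guarantees available for general convex structure in elliptical models. Finite sample bounds are known without structure \cite{sw2,fm,lr}, under group symmetry \cite{stw}, and under sparsity \cite{gln}. For Gaussian linear covariance models, see \cite{zur}.

We obtain four results. First, a weighted norm makes the relaxation exactly tight for every convex set and every $n>p$. Second, the resulting estimator obeys a finite sample bound with the Cram\'er--Rao constant. For affine structures it is therefore efficient whenever $p/n\to0$, even if there are many more parameters than samples. Third, when $p$ is proportional to $n$ and the number of parameters is fixed, it is strictly more accurate than RCOMET, and a second pass makes it fully efficient. Fourth, we find the limiting problem solved by COCA for an arbitrary norm. This settles the question of \cite{sw}: the Frobenius norm is inefficient, while the weighted norm is efficient.

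Sections II--IV present the model, the benchmark and the earlier estimators. Section V contains the results, and Sections VI and VII discuss computation and examples. The longer proofs are in the Appendix.

We write $\cH$ for the real space of Hermitian $p\times p$ matrices, $p\ge2$, with inner product $\ip AB=\Tr(AB)$, and $\cH_0$ for its traceless subspace. For $M\in\cH$, $M^\circ$ is the traceless part, $M_+$ is the positive part, and $|M|=M_++(-M)_+$. The Frobenius and spectral norms are $\norm\cdot_F$ and $\norm\cdot_2$, and $|u|$ is the length of a vector. The Frobenius projection onto a closed convex cone $\mathcal C$ is $\Pi_{\mathcal C}$. The matrix $G$ is a standard Gaussian element of $\cH_0$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $\theta=p/(p+1)$.

\section{Model and problem formulation}
\subsection{Complex Angular Elliptical distribution}
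As in \cite{sw}, the observations are centered elliptical vectors divided by their lengths:
\[
x_i=\Theta_0^{1/2}u_i\big/|\Theta_0^{1/2}u_i|,\qquad i=1,\dots,n.
\]
The $u_i$ are independent and uniform on the unit sphere of $\mathbb C^p$. The shape matrix $\Theta_0\succ0$ is identifiable up to scale, and we fix $\Tr\Theta_0=p$.

\subsection{Structure}
We are given a closed convex set $\cS\subset\{\Theta\succeq0:\Tr\Theta=p\}$ of dimension $k$ that contains $\Theta_0$. The structure is called \emph{affine} if $\cS$ consists of all positive semidefinite matrices of trace $p$ in a linear subspace of $\cH$. The relative error of a nonzero $\Theta\succeq0$ is
\[
E(\Theta)=\frac{p\,\Theta_0^{-1/2}\Theta\Theta_0^{-1/2}}{\Tr(\Theta_0^{-1}\Theta)}-I\in\cH_0 .
\]
The set $E(\cS)$ is convex and contains $0$. Let $\cL$ be its span, which has dimension $k$, and let $\cK\subset\cL$ be the closed cone that it generates. The statistical dimension \cite{almt} of this tangent cone is
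\[
\delta=\Ex\norm{\Pi_\cK G}_F^2\le k .
\]
For affine structures, $\cK=\cL$ and $\delta=k$.

\subsection{Problem}
We want to estimate $\Theta_0$ by convex programming. Accuracy is measured by
\[
\ell(\Theta)=\frac1p\Tr(\Theta_0^{-1}\Theta)\Tr(\Theta^{-1}\Theta_0)-p,
\]
with $\ell=\infty$ for singular $\Theta$. If $h_1,\dots,h_p$ are the eigenvalues of $E(\Theta)$, then $\ell=\sum_m h_m^2/(1+h_m)$. Thus $\ell\sim\norm{E(\Theta)}_F^2$ as $\norm{E(\Theta)}_2\to0$. The loss also dominates the squared geodesic distance between shapes:
\[
\norm{\Lambda(\Theta)}_F^2\le\ell(\Theta),\qquad
\Lambda(\Theta)=\big(\log\Theta_0^{-1/2}\Theta\Theta_0^{-1/2}\big)^\circ .
\]
To see this, scale $\Theta$ so that $\Tr(\Theta^{-1}\Theta_0)=p$ and use $\log^2\lambda\le\lambda+\lambda^{-1}-2$.

\section{Performance bounds}
For $A\in\cH$ we have $p\,\Ex[(u_i^HAu_i)u_iu_i^H]=(A+\Tr(A)I)/(p+1)$. Hence, if
\[
\Sigma=\ps u_iu_i^H,\qquad G_n=\sqrt{n/\theta}\,(\Sigma-I),
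\]
then $G_n$ has mean zero and identity covariance on $\cH_0$.

In the coordinates $E(\Theta)\in\cL$, the score at $\Theta_0$ is $\sqrt{\theta n}\,\Pi_\cL G_n$. The Fisher information is therefore $\theta n$ times the identity, in agreement with \cite{sw}. The Cram\'er--Rao bound (CRB) on the total squared error is $k/(\theta n)$.

For fixed $p$, we call an estimator $\hT$ \emph{efficient} if
\begin{equation}\label{eff}
\sqrt{\theta n}\,E(\hT)-\Pi_\cK G_n\to0\quad\text{in probability}.
\end{equation}
For affine structures this is the usual asymptotic linearity in the efficient score. At boundary points it is the standard behavior of constrained maximum likelihood \cite{geyer}, and the limit law of $\theta n\ell(\hT)$ has mean $\delta$.

\section{Existing solutions}
\subsection{Tyler's M-estimator}
For $n>p$, the equation
\begin{equation}\label{tyler}
T=\ps\frac{x_ix_i^H}{x_i^HT^{-1}x_i}
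\end{equation}
almost surely has a positive definite solution, unique up to scale \cite{tyler,pascal}. We take $\Tr T=p$ unless stated otherwise. Lau and Ramachandran \cite{lr}, improving on Franks and Moitra \cite{fm}, proved that its relative spectral error is $O(\sqrt{p/n})$. It does not use $\cS$.

\subsection{Convex Projection}
RCOMET \cite{rcomet} applies the covariance matching criterion of \cite{osr} to $T$:
\begin{equation}\label{rcomet}
\min_{a\ge0,\ \Theta\in\cS}\ \norm{aT^{-1/2}\Theta T^{-1/2}-I}_F .
\end{equation}
It is efficient for fixed $p$. Recursive variants recompute the weight from the structured estimate \cite{sesame}.

\subsection{COCA}
For $\Theta\succeq0$ put
\begin{equation}\label{w}
w_i(\Theta)=p\min\{z^H\Theta z:z^Hx_i=1\},\qquad
R(\Theta)=\Theta-\frac1n\sum_iw_i(\Theta)x_ix_i^H .
\end{equation}
The function $w_i$ is concave, and equals $p/(x_i^H\Theta^{-1}x_i)$ when $\Theta\succ0$. The moment matching problem is to minimize $N(R(\Theta))$ for a norm $N$. COCA \cite{sw} is the convex relaxation
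\begin{equation}\label{coca}
\min_{\Theta,\,d}\ N\Big(\Theta-\frac1n\sum_id_ix_ix_i^H\Big)
\quad\text{subject to}\quad\Theta\in\cS,\quad0\le d_i\le w_i(\Theta).
\end{equation}
The last constraint is the linear matrix inequality $p\Theta\succeq d_ix_ix_i^H$. We allow $d_i=0$ so that the minimum is attained.

\section{Weighted COCA Estimator}
\subsection{Definition}
We make two changes in \eqref{coca}. We replace $\cS$ by another section of the cone that it generates,
\[
\cS_T=\{p\Theta/\Tr(T^{-1}\Theta):\Theta\in\cS\},
\]
which is again compact and convex. We also take
\begin{equation}\label{norm}
N(M)=|\Tr(T^{-1}M)|+\nu(M),
\end{equation}
where $\nu$ is a seminorm such that, for some $\alpha\in[0,1)$,
\begin{equation}\label{dom}
\nu(P)\le\alpha\Tr(T^{-1}P)\qquad\text{for all }P\succeq0 .
\end{equation}
The \emph{weighted COCA estimator} $\hT$ is any minimizer, rescaled to trace $p$. The main example is
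\[
N_\alpha(M)=|\Tr(T^{-1}M)|+\alpha\norm{T^{-1/2}MT^{-1/2}}_F .
\]
This is a norm for $\alpha>0$ and a seminorm for $\alpha=0$. The resulting estimator does not depend on the scale of $T$.

\subsection{Tightness and consistency}
Theorem 1 of \cite{sw} proves finite sample tightness in the absence of constraints. With the weighted norm it holds for every structure.

\begin{theorem}\label{t1}
Let $n>p$, and let $N$ satisfy \eqref{norm} and \eqref{dom}. Almost surely, for every $\Theta\succeq0$, the unique optimal choice of $d$ in \eqref{coca} is $d_i=w_i(\Theta)$. Consequently $\Theta\mapsto N(R(\Theta))$ is convex, and the relaxed and unrelaxed problems have the same solutions on every constraint set.
\end{theorem}
\begin{proof}
Insert $z=T^{-1}x_i/(x_i^HT^{-1}x_i)$ in \eqref{w} and use \eqref{tyler}:
\[
\frac1n\sum_iw_i(\Theta)\,x_i^HT^{-1}x_i
\le\ps\frac{x_i^HT^{-1}\Theta T^{-1}x_i}{x_i^HT^{-1}x_i}=\Tr(T^{-1}\Theta).
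\]
Thus $\Tr(T^{-1}R(\Theta))\ge0$ for all $\Theta\succeq0$. For feasible $d$, the residual in \eqref{coca} is $R(\Theta)+P$, where $P=\frac1n\sum_i(w_i(\Theta)-d_i)x_ix_i^H\succeq0$. By the triangle inequality for $\nu$,
\[
N(R(\Theta)+P)\ge N(R(\Theta))+(1-\alpha)\Tr(T^{-1}P).
\]
The last term is positive unless $d_i=w_i(\Theta)$ for all $i$. Finally, partial minimization of a jointly convex problem gives a convex function.
\end{proof}

The next theorem is our main result. It replaces the consistency statement in Theorem 2 of \cite{sw} by a finite sample bound with the sharp leading constant.

\begin{theorem}\label{t2}
There are absolute constants $c,C$ with the following property. Let $t\ge1$, $0\le\alpha\le1/n$, and
\[
\eta=\frac{p+t}{\sqrt{pn}}\le c .
\]
With probability at least $1-Ce^{-t}$, every weighted COCA estimator for $N_\alpha$ is positive definite and satisfies the following.
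\begin{enumerate}[(i)]
\item For every convex structure,
\[
\ell(\hT)\le(1+C\eta)\frac{(\sqrt k+3\sqrt t)^2}{\theta n}.
\]
\item For every convex structure with $\delta\le cn$,
\[
\ell(\hT)\le\Big(1+C\eta+C\sqrt{\delta/n}\Big)\frac{(\sqrt\delta+3\sqrt t)^2}{\theta n}.
\]
\item For every affine structure,
\[
\norm{\sqrt{\theta n}\,\Lambda(\hT)-\Pi_\cL G_n}_F^2\le C\eta\,(k+t).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

For $t\le p$ we have $\eta\le2\sqrt{p/n}$, so $n\ge Cp$ samples suffice. Parts (i) and (iii) put no restriction on $k/n$, and no part involves the condition number of $\Theta_0$. The matrix $\Pi_\cL G_n/\sqrt{\theta n}$ has exactly the CRB as its covariance, and $\Ex\norm{\Pi_\cL G_n}_F^2=k$. So (iii) gives efficiency, with a remainder of smaller order than the error, along every sequence of affine models with $p/n\to0$.

\subsection{Dimension proportional to the sample size}
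When $p/n$ does not vanish, the noise in the weight $T^{-1}$ has a cost. For affine structures of fixed dimension this cost can be computed and then removed. As in \cite{sesame}, we take a new weight from a structured estimate.

Let $\Psi$ be the estimator for $N_0$. The \emph{second pass} is weighted COCA with
\begin{equation}\label{second}
\nu(M)=\tfrac12\lambda_{\min}(T^{-1}\Psi)\max_D\Tr(\Psi^{-1}D\Psi^{-1}M).
\end{equation}
The maximum is over $D\in\operatorname{span}\cS$ with $\Tr(\Psi^{-1}D)=0$ and $\norm{\Psi^{-1/2}D\Psi^{-1/2}}_F\le1$. If $\Psi$ is singular, we put $\nu=0$. Since $\lambda_{\min}(T^{-1}\Psi)\Psi^{-1}\preceq T^{-1}$, condition \eqref{dom} holds with $\alpha=1/2$. The second pass is therefore tight as well.

\begin{theorem}\label{t3}
Consider any sequence of affine structures of fixed dimension $k\ge1$, with arbitrary $\Theta_0\succ0$ in them, and let $n\to\infty$ with $p/n\to\gamma\in(0,1)$. Then $\theta n\,\ell(\hT)$ converges in distribution to $\varrho\chi^2_k$, where
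\[
\varrho=
\begin{cases}
(1+\gamma)/(1-\gamma)^3&\text{for RCOMET \eqref{rcomet}},\\
1+\gamma/(4(1-\gamma))&\text{for weighted COCA with }N_0,\\
1&\text{for the second pass}.
\end{cases}
\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

The CRB corresponds to $\varrho=1$. The first line concerns \eqref{rcomet} only, and we make no claim about its recursive variants.

\subsection{Choice of norm}
We return to fixed $p$ and allow an arbitrary norm. At the scale $n^{-1/2}$, the slack in the constraints of \eqref{coca} fills the whole positive semidefinite cone. This determines the limit.

\begin{theorem}\label{t4}
Fix $p$, $\cS$ and $\Theta_0$. Let $N^{(n)}$ be possibly random norms that converge in probability, uniformly on bounded sets, to a fixed norm $N$. Let $\hT$ be a measurable solution of \eqref{coca} for $N^{(n)}$, over $\cS$ or over $\cS_T$. Put
\[
\varphi(M)=\min_{P\succeq0}N\big(\Theta_0^{1/2}(M+P)\Theta_0^{1/2}\big).
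\]
Then $(\sqrt{\theta n}\,E(\hT),G_n)$ is bounded in probability, and each of its subsequential limits in distribution $(\widehat H,G)$ satisfies
\[
\widehat H\in\argmin_{H\in\cK}\varphi(H-G)\qquad\text{almost surely}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $p$ be fixed and $n\to\infty$.
\begin{enumerate}[(a)]
\item For each $\alpha\in(0,1)$, COCA with the norm $N_\alpha$ is efficient for every convex structure.
\item Let the structure be affine and the norm be $\norm{T^{-1/2}MT^{-1/2}}_F$, or $\norm M_F$ if $\Theta_0=I$. COCA can be efficient only if the orthogonal complement of $\cL$ in $\cH$ is closed under $M\mapsto M^2$. This fails for the Toeplitz structure at $\Theta_0=I$ for every $p\ge3$.
\item Let $p$ be even and large enough, and let $\Theta_0$ have eigenvalues $3/2$ and $1/2$, each of multiplicity $p/2$. For every affine structure containing $I$ and $\Theta_0$, COCA with the Frobenius norm satisfies
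\[
\liminf_{n\to\infty}\mathbb P\big(\theta n\,\ell(\hT)>p^2/600\big)\ge1-e^{-cp^2}.
\]
\end{enumerate}
\end{corollary}

Both statements are proved in Appendix D. Part (c) applies even when $k=1$. Thus the Frobenius norm can leave an error of the same order as that of the unstructured estimator, and Theorem~\ref{t2} is false for that norm.

\section{Computational complexity}
Weighted COCA needs one computation of $T$. After that, it has the same variables and matrix inequalities as \eqref{coca}, and for $\alpha=0$ its objective is linear. Theorem~\ref{t1} also allows the $n$ variables $d_i$ to be eliminated. For $\alpha=0$ we are left with maximizing, over $\cS_T$, the concave function
\[
\Theta\mapsto\sum_i(x_i^HT^{-1}x_i)\,w_i(\Theta)
\]
of $k$ real parameters. At a positive definite point, its value and gradient cost $O((n+k)p^2)$ operations.

\section{Examples}
\subsection{Toeplitz Covariance Matrix}
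Here $k=2p-2$. If $p\to\infty$ and $p/n\to0$, Theorem~\ref{t2} gives $\ell(\hT)\le(2+o_P(1))p/n$, uniformly over positive definite Toeplitz matrices. Now take the Toeplitz matrix with ones on the diagonal, $1/2$ at lags $\pm p/2$ and zeros elsewhere. It satisfies the hypothesis of Corollary~\ref{cor}(c), so the Frobenius norm loses a factor of order $p$ there.

\subsection{Banded Covariance Matrix}
For bandwidth $b$ we have $k<(2b+1)p$, so the loss is $O((b+1)p/n)$ with high probability once $n\ge Cp$. A banded Toeplitz matrix has $k=2b$, and Theorem~\ref{t3} applies for fixed $b$. It gives the following ratios $\varrho$ to the CRB.
\begin{center}
\begin{tabular}{l|cccc}
$p/n$&$0.1$&$0.25$&$0.5$&$0.75$\\\hline
RCOMET&$1.51$&$2.96$&$12$&$112$\\
Weighted COCA&$1.03$&$1.08$&$1.25$&$1.75$\\
Second pass&$1$&$1$&$1$&$1$
\end{tabular}
\end{center}

\section{Conclusion}
The efficiency of COCA depends on its norm. With the Frobenius norm, the slack of the relaxation affects the error at first order and can cancel the benefit of the structure. A trace term weighted by Tyler's estimator removes the slack exactly, and the resulting estimator reaches the Cram\'er--Rao bound in growing dimension. The construction requires $n>p$, and Theorem~\ref{t3} requires $k$ to be fixed. We do not treat $n\le p$, or the sharp constant when $k$ grows and $p/n$ stays bounded away from zero.

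\appendices
\section{Preliminaries}
The matrix $w_i(\Theta)x_ix_i^H$ does not depend on the length of $x_i$, and the weighted programs are equivariant under invertible linear maps of the data. We therefore use whitened coordinates, in which $x_i=u_i$ and the true shape is $I$. A general norm becomes $N(\Theta_0^{1/2}\,\cdot\,\Theta_0^{1/2})$, and the normalization of $\cS$ becomes $\Tr(\Theta_0\Theta)=p$.

Define self-adjoint maps of $\cH$ by
\[
\Phi(A)=\ps(u_i^HAu_i)u_iu_i^H,\qquad\bar\Phi(A)=\Ex\Phi(A)=\frac{A+\Tr(A)I}{p+1}.
\]
Then $\Phi(I)=\Sigma$ and $0\le\ip A{\Phi(A)}\le\Tr(\Sigma A^2)$. In particular $\norm{\Phi(A)}_F\le\norm\Sigma_2\norm A_F$. For $\Theta\succ0$ put $\rho_i(\Theta)=u_i^H\Theta u_i-1/(u_i^H\Theta^{-1}u_i)\ge0$, so that
\begin{equation}\label{R}
R(\Theta)=\Theta-\Phi(\Theta)+\ps\rho_i(\Theta)u_iu_i^H .
\end{equation}
Taking the Schur complement of the block on $u_i^\perp$ gives, for $\norm H_2\le1/2$,
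\begin{equation}\label{rho}
\rho_i(I+H)=(1+O(\norm H_2))\big(u_i^HH^2u_i-(u_i^HHu_i)^2\big).
\end{equation}
We also write
\[
W=T^{-1},\quad c_i=u_i^HWu_i,\quad B=\Phi(W),\quad\beta=\frac{\Tr B}{\Tr W},\quad\Xi=\frac{B-\beta W}{2\theta}\in\cH_0 .
\]
Then $\Tr(WR(\Theta))=\Tr(W\Theta)-g(\Theta)$, where
\begin{equation}\label{g}
g(\Theta)=\frac1n\sum_ic_iw_i(\Theta)=\ip B\Theta-\ps c_i\rho_i(\Theta).
\end{equation}

Besides Bernstein's inequality, Gaussian concentration and volume bounds for nets \cite{ver}, we use the following results.
\begin{enumerate}[(F1)]
\item A $\lambda$-Lipschitz function $f$ of a uniform unit vector of $\mathbb C^{p-1}$, or of a Haar unitary $p\times p$ matrix with the Frobenius metric, satisfies $\mathbb P(|f-\Ex f|>x)\le2e^{-cpx^2/\lambda^2}$ \cite{ver,mm13}.
\item Let $\mathcal T\ni0$ be a subset of the unit ball of $\cH_0$, and let $F(M)=\sup_{H\in\mathcal T}\ip HM$. Suppose that a random $D\in\cH_0$ satisfies $\norm{\ip HD}_{\psi_2}\le\lambda\norm H_F$ for all $H$. Then $F(D)\le C\lambda(\Ex F(G)+\sqrt t)$ with probability at least $1-2e^{-t}$. This is Talagrand's comparison theorem \cite[Sec.~8.6]{ver}.
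\item Let $M\in\cH_0$ be nonzero, let $U$ be Haar unitary, and let $\cL\subset\cH_0$ have dimension $k$. The $L_1$-Wasserstein distance between $\sqrt{p^2-1}\,\Pi_\cL(UMU^H)/\norm M_F$ and $\Pi_\cL G$ is at most $8k\sqrt p\,\norm M_2^2/\norm M_F^2$ \cite[Thm.~2]{mm20}.
\end{enumerate}

Appendices C and D use the following \emph{localization principle}. After minimization over $d$, the objective of \eqref{coca} is convex and positively homogeneous in $\Theta$. Minimizing it over a section of a cone is the same as minimizing its ratio to a positive linear function. This ratio is quasi-convex in $H$ when $\Theta=I+H$, $H\in E(\cS)$. So, if its value at every feasible $H$ with $\norm H_F=r$ exceeds its value at $0$, all minimizers satisfy $\norm H_F<r$.

\section{Proof of Theorem~\ref{t2}}
Put $\varepsilon=\sqrt{(p+t)/n}$, so that $n^{-1/2}\le\varepsilon\le\eta\le c$. The constant $c$ is chosen last. We scale $T$ so that $\Tr W=p$, which makes $I$ feasible. Matrix $O(\cdot)$ terms refer to the spectral norm.

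\subsection{Three lemmas}
The first lemma is a quantitative relative of the expansion properties in \cite{fm,lr}.

\begin{lemma}\label{l1}
For a suitable $C$, the following event $\mathcal E$ has probability at least $1-e^{-p-t}$: for all $A\in\cH$ and all $m\in[0,1]^n$,
\begin{align}
\norm{(\Phi-\bar\Phi)(A)}_2&\le C\varepsilon\norm A_2,\label{e1}\\
\Big\lVert\ps m_iu_iu_i^H\Big\rVert_2&\le C\Big(\frac1n\sum_im_i^2\Big)^{1/2}+C\varepsilon .\label{e2}
\end{align}
On $\mathcal E$, \eqref{e1} also holds with Frobenius norms on both sides.
\end{lemma}
\begin{proof}
Fix a unit vector $y$. Put $\xi_i=p|y^Hu_i|^2$, $\xi_i'=\min(\xi_i,1/\varepsilon)$ and $\xi_i''=\xi_i-\xi_i'$. We have $\Ex\xi_i=1$, $\Ex\xi_i^2=2\theta$ and $\Ex\xi_i^l\le l!$. Also $\Ex\xi_i''\le2\varepsilon$ and $|\xi_i-1|\le p-1$. By Bernstein's inequality, each of the bounds
\[
\Big|\frac1n\sum_i\xi_i-1\Big|\le C\varepsilon,\quad
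\frac1n\sum_i\xi_i''\le C\varepsilon,\quad
\Big|\frac1n\sum_i\frac{\xi_i(\xi_i-1)}{p-1}-\frac1{p+1}\Big|\le C\varepsilon,\quad
\frac1n\sum_i\xi_i'^2\le C
\]
fails with probability at most $2e^{-6(p+t)}$. Indeed, in the first three sums the terms are dominated by $\xi_i$. In the last they are at most $\varepsilon^{-2}$ and have bounded variance.

Let $A\in\cH_0$ with $\norm A_2\le1$, and put $a_i=u_i^HAu_i$. Condition on all the numbers $y^Hu_i$. Each $a_i$ is then a $2$-Lipschitz function of an independent uniform unit vector of $y^\perp$, with conditional mean
\[
\bar a_i=y^HAy\,(\xi_i-1)/(p-1).
\]
By (F1) and the fourth bound, $\frac1n\sum_i\xi_i'(a_i-\bar a_i)$ is conditionally sub-Gaussian with variance proxy $C/(np)$. It is linear in $A$, and the spectral unit ball of $\cH_0$ has a $1/2$-net with at most $5^{p^2}$ points. So its supremum over $A$ is at most $C\sqrt{(p^2+t)/(np)}\le C\varepsilon$, except with probability $2e^{-6(p+t)}$. Therefore
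\[
y^H\Phi(A)y=\frac1n\sum_i\big[\xi_i\bar a_i+\xi_i'(a_i-\bar a_i)+\xi_i''(a_i-\bar a_i)\big]
=\frac{y^HAy}{p+1}+O(\varepsilon).
\]
The first bound covers $A=I$. By Cauchy--Schwarz, the second and fourth bounds give $\frac1n\sum_im_i\xi_i\le C(\frac1n\sum_im_i^2)^{1/2}+C\varepsilon$.

Now let $y$ range over a $1/4$-net of the sphere with at most $81^p$ points. This proves \eqref{e1} and \eqref{e2}, with failure probability at most $10\cdot81^pe^{-6(p+t)}\le e^{-p-t}$. Finally, \eqref{e1} bounds the eigenvalues of the self-adjoint map $\Phi-\bar\Phi$, which gives the Frobenius version.
\end{proof}

\begin{lemma}\label{l2}
On $\mathcal E$, we have $\Sigma=I+O(\varepsilon)$, $W=I+O(\varepsilon)$ and $\Xi=(\Sigma-I)/\theta+O(\varepsilon^2)$.
\end{lemma}
\begin{proof}
By \eqref{e1}, $\norm{\Sigma-I}_2\le C_0\varepsilon$. For $A\in\cH_0$ with $\norm A_2\le4C_0\varepsilon$, put
\[
Q(A)=\ps\frac{u_iu_i^H}{1+u_i^HAu_i}=\Sigma-\frac A{p+1}+O(\varepsilon^2).
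\]
Since $\Sigma-I$ and $A$ are traceless,
\[
\frac{pQ(A)^{-1}}{\Tr Q(A)^{-1}}-I=-(\Sigma-I)+\frac A{p+1}+O(\varepsilon^2).
\]
The left side is thus a continuous map of this ball into itself. Let $A$ be a fixed point, given by Brouwer's theorem. Then $Q(A)$ is proportional to $(I+A)^{-1}$, and $\Tr((I+A)Q(A))=p$ shows that the two are equal. By uniqueness in \eqref{tyler}, $W=I+A$.

With $X=(\Sigma-I)/\theta$, the fixed point equation gives $A=-X+O(\varepsilon^2)$. Hence $B=I+\theta X-X/(p+1)+O(\varepsilon^2)$ and $\beta=1+O(\varepsilon^2)$. It follows that $B-\beta W=2\theta X+O(\varepsilon^2)$.
\end{proof}

The next lemma compares $\Xi$ with a Gaussian matrix without losing a constant factor. Its proof combines the Stein identity for Laplace eigenfunctions, as in \cite{meckes}, with Gaussian interpolation, as in \cite{npv}.

\begin{lemma}\label{l3}
Let $F$ be as in (F2). With probability at least $1-5e^{-t}$,
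\[
F(\sqrt{\theta n}\,\Xi-G_n)\le C\eta(\Ex F(G)+\sqrt t),\qquad
F(\sqrt{\theta n}\,\Xi)\le(1+C\eta)\Ex F(G)+3\sqrt t .
\]
\end{lemma}
\begin{proof}
Let $D=(\sqrt{\theta n}\,\Xi-G_n)\mathbf 1_{\mathcal E}$. By Lemma~\ref{l2}, $\norm D_2\le C\varepsilon^2\sqrt n=C\eta\sqrt p$. The event $\mathcal E$ is invariant under a common unitary rotation of the $u_i$. So $D$ has the law of $UDU^H$, with $U$ Haar and independent of $D$. The function $U\mapsto\ip H{UDU^H}$ has mean zero and Lipschitz constant at most $2\norm D_2\norm H_F$. Now (F1) and (F2) give the first bound, except with probability $3e^{-t}$.

We turn to $G_n$. For $H\in\cH_0$, the function $u\mapsto u^HHu$ is an eigenfunction of the spherical Laplacian with eigenvalue $-4p$. Its gradient is $2(Hu-(u^HHu)u)$. Green's formula in each $u_i$ gives, for smooth $f$ on $\cH_0$,
\[
\Ex[\ip{G_n}Hf(G_n)]=\Ex\ip{\tau H}{\nabla f(G_n)},
\]
where the random self-adjoint operator $\tau$ on $\cH_0$ is defined by
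\[
\ip{\tau H}H=\theta^{-1}\big(\Tr(\Sigma H^2)-\ip H{\Phi(H)}\big).
\]
Always $0\preceq\tau\preceq(p+1)\mathrm{Id}$. On $\mathcal E$ we have $\tau\preceq\sigma^2\mathrm{Id}$ with $\sigma^2=1+C\varepsilon$.

Let $f$ be convex and $1$-Lipschitz. For $0\le s<1$ put $f_s(M)=\Ex f(M+\sigma\sqrt{1-s}\,G)$. Then $\nabla^2f_s\succeq0$, and Gaussian integration by parts gives $\Tr\nabla^2f_s\le p/\sqrt{1-s}$. Hence
\[
\frac d{ds}\Ex f_s(\sqrt s\,G_n)
=\frac12\Ex\Tr\big[(\tau-\sigma^2\mathrm{Id})\nabla^2f_s(\sqrt s\,G_n)\big]
\le\frac{p^2e^{-p-t}}{2\sqrt{1-s}} .
\]
Integrating gives $\Ex f(G_n)\le\Ex f(\sigma G)+e^{-t}$.

Take $f=(F-\sigma\Ex F(G)-\sigma\sqrt{2t})_+$. Gaussian concentration gives $\Ex f(\sigma G)\le\sigma\int_{\sqrt{2t}}^\infty e^{-x^2/2}dx\le e^{-t}$. By Markov's inequality,
\[
F(G_n)\le\sigma\Ex F(G)+\sigma\sqrt{2t}+1
\]
except with probability $2e^{-t}$. Since $F$ is subadditive and $\eta$ is small, the second bound follows.
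\end{proof}

\subsection{A curvature inequality}
From now on we work on $\mathcal E$. By Lemma~\ref{l2}, $\norm\Xi_2\le C_1\varepsilon$. Fix $C_2=2C_1^2+2$, and allow later constants to depend on it. Consider any positive definite $\Theta\in\cS_T$ with
\begin{equation}\label{local}
\ell=\ell(\Theta)\le C_2\varepsilon^2p .
\end{equation}
This does not require the eigenvalues of $\Theta$ to be close to one. Write $\Theta=s\Delta$ with $\Tr\Delta^{-1}=p$, and put
\[
V=I-\Delta^{-1}\in\cH_0,\qquad Y=\Delta^{1/2}-\Delta^{-1/2},\qquad\omega=\norm Y_F^2+\norm V_F^2 .
\]
Then
\begin{equation}\label{ident}
\Delta-I=V+Y^2,\qquad V^2=Y^2-VY^2,\qquad\ell=\Tr\Delta-p=\norm Y_F^2 .
\end{equation}
Since $1/s=\Tr(W\Delta)/p$, we have $s=1+O(\varepsilon)$ and $|1/s-1|\le2\norm{\Delta-I}_F/\sqrt p$. Thus
\begin{equation}\label{size}
\norm{\Theta-I}_F\le C\norm{\Delta-I}_F\le C(\sqrt\omega+\omega).
\end{equation}

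For each sample define
\[
v_i=u_i^HVu_i,\quad b_i=1-v_i>0,\quad q_i=|Yu_i|^2,\quad m_i=\min(|v_i|,1),\quad e_i=(V-v_iI)u_i/b_i .
\]
Note that $e_i\perp u_i$. Put
\[
\zeta_i=s\rho_i(\Delta)+|e_i|^2,\qquad\Gamma=\ps c_i\zeta_i .
\]
We claim that
\begin{equation}\label{curv}
\Gamma\ge(\theta-C\varepsilon)\,\omega .
\end{equation}

By \eqref{ident}, $\rho_i(\Delta)=q_i-v_i^2/b_i$, so $v_i^2/b_i\le q_i$. Treating $b_i\le2$ and $b_i>2$ separately gives $m_i^2\le2v_i^2/b_i\le2q_i$. Therefore, by \eqref{local} and \eqref{e2},
\begin{equation}\label{m}
\ps m_i^2\le4\ell,\qquad\Big\lVert\ps m_iu_iu_i^H\Big\rVert_2\le C\varepsilon .
\end{equation}
Since $v_i<1$, we have $v_i^2/b_i=v_i^2+v_i\cdot v_i^2/b_i\le v_i^2+m_iq_i$. Also $b_i^{-2}\ge\max(1+2v_i,0)\ge1-2m_i$. These give
\[
\rho_i(\Delta)\ge(1-m_i)q_i-v_i^2,\qquad
|e_i|^2=\frac{|Vu_i|^2-v_i^2}{b_i^2}\ge(1-2m_i)|Vu_i|^2-v_i^2 .
\]
Sum over $i$, and use \eqref{m}, Lemma~\ref{l1} and $\ps v_i^2=\ip V{\Phi(V)}$:
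\[
\ps\big(\rho_i(\Delta)+|e_i|^2\big)\ge\omega-\frac{2\norm V_F^2}{p+1}-C\varepsilon\omega .
\]
By \eqref{ident}, $2\norm V_F^2-\omega=-\Tr(VY^2)\le\norm V_F\,\ell\le\sqrt\ell\,\omega/2$. By \eqref{local}, $\sqrt\ell/(p+1)\le C\varepsilon$. So the last display is at least $(\theta-C\varepsilon)\omega$. Since $s$ and all $c_i$ equal $1+O(\varepsilon)$, this proves \eqref{curv}.

\subsection{Parts (i) and (ii)}
We keep the minimizer $\hT$ in the normalization of $\cS_T$. By Theorem~\ref{t1}, it minimizes the convex function
\[
J(\Theta)=p-g(\Theta)+\alpha\norm{W^{1/2}R(\Theta)W^{1/2}}_F .
\]
Since $\Delta^{-1}u_i/b_i=u_i-e_i$, the derivative of $w_i$ at $\Theta$ is
\begin{equation}\label{der}
w_i'[H]=p\,(u_i-e_i)^HH(u_i-e_i).
\end{equation}
For $H=\Theta-I$ this equals $p(s/b_i-1-|e_i|^2)=p(u_i^HHu_i-\zeta_i)$. As $\Tr(WH)=0$, we obtain
\[
g'[H]=2\theta s\ip\Xi\Delta-\Gamma,\qquad R'[H]=H-\Phi(H)+\ps\zeta_iu_iu_i^H .
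\]
In particular $\norm{W^{1/2}R'[H]W^{1/2}}_F\le C\norm H_F+\Gamma$.

Suppose now that $\Theta$ satisfies \eqref{local} and lies on the segment from $I$ to $\hT$. By convexity, $J$ does not decrease when we move from $\Theta$ towards $I$. Hence $g'[H]+\alpha\norm{W^{1/2}R'[H]W^{1/2}}_F\ge0$. Using \eqref{size} and $\alpha\sqrt\omega\le\varepsilon(\omega+1/n)$, we get
\begin{equation}\label{basic}
(1-\alpha)\Gamma\le2\theta s\ip\Xi\Delta+C\varepsilon(\omega+1/n).
\end{equation}

Let $Z$ be the projection of $\Xi$ onto one of the cones $\cK$, $\cL$, $\cH_0$. Each of them contains $\Delta^\circ$, and $\Xi-Z$ lies in the polar cone. So
\begin{equation}\label{noise}
\ip\Xi\Delta\le\ip Z{\Delta-I}=\ip ZV+\ip Z{Y^2}\le\norm Z_F\norm V_F+\norm Z_2\,\ell .
\end{equation}
Put $\kappa=C\varepsilon+2\norm Z_2$. Combining \eqref{curv}, \eqref{basic} and \eqref{noise} gives
\[
(1-\kappa)(\ell+\norm V_F^2)\le2\norm Z_F\norm V_F+C\varepsilon/n .
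\]
If $\kappa\le1/4$, completing the square and returning to \eqref{basic} yields
\begin{equation}\label{main}
\ell\le\frac{\norm Z_F^2}{(1-\kappa)^2}+\frac{C\varepsilon}n,\qquad
\omega+\Gamma\le C\Big(\norm Z_F^2+\frac1n\Big).
\end{equation}

First take the cone $\cH_0$, so that $Z=\Xi$. For small $c$, \eqref{main} gives $\ell\le2C_1^2\varepsilon^2p+1/n<C_2\varepsilon^2p$. Along the segment, $\ell$ starts at zero, is continuous, and tends to infinity if $\hT$ is singular. It can never equal $C_2\varepsilon^2p$. Hence $\hT\succ0$ satisfies \eqref{local}, and \eqref{main} applies to $\Theta=\hT$.

For (i), take the cone $\cL$. Jensen's inequality gives $\Ex\norm{\Pi_\cL G}_F\le\sqrt k$ and $\Ex\norm{\Pi_\cL G}_2\le\Ex\norm G_2\le C\sqrt p$. Lemma~\ref{l3}, applied to $\norm{\Pi_\cL\,\cdot}_F$ and $\norm{\Pi_\cL\,\cdot}_2$, gives
\begin{equation}\label{Z}
\sqrt{\theta n}\norm Z_F\le(1+C\eta)\sqrt k+3\sqrt t,\qquad\norm Z_2\le C\eta .
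\end{equation}
Substituting in \eqref{main} proves (i).

For (ii), take the cone $\cK$. The function $\norm{\Pi_\cK\,\cdot}_F$ is the support function of the intersection of $\cK$ with the unit ball. So the first bound in \eqref{Z} holds with $\delta$ in place of $k$. Also $\norm Z_2\le\norm Z_F\le C(\sqrt{\delta/n}+\eta)$, and \eqref{main} proves (ii).

\subsection{Part (iii)}
Let $\Theta=\hT$, $Z=\Pi_\cL\Xi$ and $r^2=\norm Z_F^2+1/n$. Put $H=Z-p^{-1}\ip WZ\,I$. Then $\Tr(WH)=0$, $\norm H_F\le Cr$ and $\norm H_2\le C\eta$. The structure is affine and $\hT\succ0$, so both $H$ and $-H$ are feasible directions. Therefore $|g'[H]|\le C\alpha\norm{R'[H]}_F$.

By \eqref{der} and $e_i\perp u_i$,
\[
w_i'[H]/p=u_i^HHu_i-2\operatorname{Re}(e_i^HZu_i)+e_i^HHe_i .
\]
By \eqref{main}, $\ps|e_i|^2\le Cr^2$, and so $\ps|e_i||Zu_i|\le Cr^2$. Thus $\norm{R'[H]}_F\le C(r+r^2)$. Since $\alpha\le\min(\eta,\eta r)$, we get $|g'[H]|\le C\eta r^2$. On the other hand, $\ip BH=2\theta\norm Z_F^2$ and $c_i=1+O(\varepsilon)$. It follows that
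\begin{equation}\label{stat}
\ps\operatorname{Re}(e_i^HZu_i)=\theta\norm Z_F^2+O(\eta r^2).
\end{equation}

Write $e_i=(V-v_iI)u_i+v_ie_i$. By Lemma~\ref{l1}, the first term contributes
\[
\operatorname{Re}\Tr(\Sigma VZ)-\ip{\Phi(V)}Z=\theta\ip VZ+O(\eta r^2)
\]
to the left side of \eqref{stat}. If $|v_i|>1$, then $|v_i||e_i|\le b_i|e_i|\le|Vu_i|$. So in all cases $|v_i||e_i|\le m_i(|e_i|+|Vu_i|)$. By \eqref{m} and Cauchy--Schwarz, the second term contributes at most $C\norm Z_2\sqrt{\ell(\Gamma+\omega)}\le C\eta r^2$. Hence $\ip VZ=\norm Z_F^2+O(\eta r^2)$.

The inequalities $1-1/\lambda\le\log\lambda\le\lambda-1$ give $0\preceq\log\Delta-V\preceq Y^2$. Therefore $\ip{\Lambda(\hT)}Z=\norm Z_F^2+O(\eta r^2)$. By \eqref{main}, $\norm{\Lambda(\hT)}_F^2\le\ell\le\norm Z_F^2+C\eta r^2$. Expanding the square,
\[
\norm{\Lambda(\hT)-Z}_F^2\le C\eta r^2\le C\eta(k+t)/n .
\]
Finally, Lemma~\ref{l3} gives $\norm{\sqrt{\theta n}\,Z-\Pi_\cL G_n}_F\le C\eta(\sqrt k+\sqrt t)$. This proves (iii).\hfill$\square$

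\section{Proof of Theorem~\ref{t3}}
\subsection{The spectrum of $T$}
Let $y_i=r_iu_i$ be independent standard complex Gaussian vectors, and put $S_a=\frac1n\sum_ie^{a_i}y_iy_i^H$ for $a\in\mathbb R^n$. With $\Tr T=p$, we claim that
\begin{equation}\label{close}
\max_i|c_i-1|+\norm{T-S_0}_2+\norm{\Sigma-S_0}_2+\norm{B-S_0}_2=o_P(1).
\end{equation}
For real data, the comparison of $T$ with $S_0$ is due to Zhang, Cheng and Singer \cite{zcs}. We include a proof for complex data which, like theirs, perturbs the weights.

The $n\times n$ matrix $P_{ih}=y_i^HS_0^{-1}y_h/n$ is a uniformly distributed projector of rank $p$. Put $f_i(a)=-\log(y_i^HS_a^{-1}y_i/p)$. Expanding $S_a^{-1}$ gives, uniformly in $i$,
\[
f_i(a)=f_i(0)+(Qa)_i+O(\norm a_\infty^2),\qquad Q_{ih}=|P_{ih}|^2/P_{ii},
\]
and $Q$ is a stochastic matrix. Since $P_{ii}\sim\mathrm{Beta}(p,n-p)$, we have $\norm{f(0)}_\infty=O_P(\sqrt{\log n/n})$.

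Given $P_{ii}$, the rest of row $i$ of $P$ is uniform on a sphere of radius $\sqrt{P_{ii}(1-P_{ii})}$. Represent it as a normalized Gaussian vector and apply a binomial tail bound. With probability tending to one, every row of $Q$ then has at least $3n/4$ entries above $c_\gamma/n$, where $c_\gamma>0$ depends only on $\gamma$. Any two rows share at least $n/2$ such positions. Hence $\osc(Qa)\le(1-c_\gamma/2)\osc(a)$, where $\osc(a)=\max_ia_i-\min_ia_i$.

So, with probability tending to one, $a\mapsto(f_i(a)-f_1(a))_i$ maps $\{a:a_1=0,\ \osc(a)\le n^{-1/3}\}$ into itself. At a fixed point the numbers $e^{a_i}y_i^HS_a^{-1}y_i$ are all equal. Their average is $p$, so $S_a$ solves \eqref{tyler}. Together with $\max_i|r_i^2/p-1|=o_P(1)$, this proves \eqref{close}.

The spectrum of $S_0$ converges to the Marchenko--Pastur law, and its extreme eigenvalues converge to $(1\pm\sqrt\gamma)^2$ \cite{bs}. This law has mean $1$ and second moment $1+\gamma$. Its first four inverse moments are
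\[
\mu_1=\frac1{1-\gamma},\quad\mu_2=\frac1{(1-\gamma)^3},\quad\mu_3=\frac{1+\gamma}{(1-\gamma)^5},\quad\mu_4=\frac{1+3\gamma+\gamma^2}{(1-\gamma)^7}.
\]

Suppose that $M$ has a unitarily invariant law, $\norm M_2=O_P(1)$, and $\norm{M^\circ}_F^2/p\to\varrho\gamma>0$ in probability. By (F3), conditionally on the spectrum, $\sqrt n\,\Pi_\cL M$ is asymptotically Gaussian with covariance $\varrho$ times the identity. For each estimator it therefore suffices to find such an $M$ with
\begin{equation}\label{lin}
E(\hT)=\Pi_\cL M+o_P(n^{-1/2}).
\end{equation}

Let $D_1,\dots,D_k$ be an orthonormal basis of $\cL$. The covariance of $G_n$ and the identity $\Ex\ip{D_l}{\Phi(D_l)}=1/(p+1)$ give
\begin{equation}\label{cheb}
\ip{D_lD_m+D_mD_l}{\Sigma-I}=O_P(n^{-1/2}),\qquad\ip{D_l}{\Phi(D_m)}=O_P(1/p).
\end{equation}
The expansions for the two passes are uniform over $H\in\cL$ with $\norm H_F\le r/\sqrt n$, for any fixed $r$.

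\subsection{The three estimators}
\emph{First pass.} The estimator maximizes $g(\Theta)/\Tr(W\Theta)$. By \eqref{rho}, \eqref{g}, \eqref{close} and \eqref{cheb},
\begin{equation}\label{ratio}
\frac{g(I+H)}{\Tr(W(I+H))}-\beta=\frac{\ip{B-\beta W}H-(1+o_P(1))\norm H_F^2}{(1+o(1))\Tr W}.
\end{equation}
Here $\beta\to1-\gamma$, and $M=(B-\beta W)/2$ satisfies
\[
\frac{\norm M_F^2}p\to\frac{(1+\gamma)-2(1-\gamma)+(1-\gamma)^2\mu_2}4=\gamma\Big(1+\frac\gamma{4(1-\gamma)}\Big).
\]
In particular $\Pi_\cL M=O_P(n^{-1/2})$. The localization principle and \eqref{ratio} give \eqref{lin}.

\emph{Second pass.} Formula \eqref{second} does not depend on the scale of $\Psi$. So take $\Psi=I+X$, with $X\in\cL$ and $\norm X_F=O_P(n^{-1/2})$. An admissible $D$ has the form $D^\circ+aI$, with $D^\circ\in\cL$ and $a=O_P(n^{-1/2}/p)$. Moreover $\norm{\Psi^{-1/2}D\Psi^{-1/2}}_F=(1+o_P(1))\norm{D^\circ}_F$, and
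\[
\Psi^{-1}D\Psi^{-1}=D^\circ-XD^\circ-D^\circ X+aI
\]
up to a matrix of nuclear norm $O_P(1/n)$. By \eqref{R} and \eqref{rho}, $R(I+H)=I-\Sigma+H-\Phi(H)$, again up to nuclear norm $O_P(1/n)$. This matrix has spectral norm $O_P(1)$ and trace $O_P(1/n)$. Using \eqref{cheb}, we obtain
\[
\nu(R(I+H))=\frac{\norm{H-\Pi_\cL\Sigma}_F}{2(1+\sqrt\gamma)^2}+o_P(n^{-1/2}).
\]
Rescaling $I+H$ to $\cS_T$ multiplies this term by $1-\gamma+o_P(1)$. By \eqref{ratio}, the trace term of the objective varies by only $O_P(1/n)$ over the ball. The localization principle gives \eqref{lin} with $M=\Sigma$. Since $\norm{\Sigma-I}_F^2/p\to\gamma$, we get $\varrho=1$.

\emph{RCOMET.} First minimize $\norm{W^{1/2}(aI+H)W^{1/2}-I}_F$ over all $a\in\mathbb R$ and $H\in\cL$. The normal equations are
\[
a\Tr W^2+\ip{W^2}H=\Tr W,\qquad\Pi_\cL(WHW)=\Pi_\cL(W-aW^2).
\]
The fitted matrix is an orthogonal projection of $I$, so $\norm H_F=O_P(\sqrt p)$. Also $\Pi_\cL W$ and $\Pi_\cL W^2$ are $O_P(n^{-1/2})$. The first equation therefore gives $a\to\mu_1/\mu_2$.

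Given the spectrum of $W$, the mean of $\Tr(D_lWD_mW)$ is zero for $l\ne m$. For $l=m$ it is $((\Tr W)^2-\Tr W^2/p)/(p^2-1)\to\mu_1^2$. By (F1), the fluctuations are $O_P(p^{-1/2})$. The second equation thus gives $H/a=\Pi_\cL M+o_P(n^{-1/2})$, where $M=(\mu_2W/\mu_1-W^2)/\mu_1^2$. In particular $aI+H\succ0$ with probability tending to one, so it solves \eqref{rcomet}. Finally $\Tr M/p\to0$, and
\[
\frac{\norm M_F^2}p\to\frac{\mu_2^3/\mu_1^2-2\mu_2\mu_3/\mu_1+\mu_4}{\mu_1^4}=\frac{\gamma(1+\gamma)}{(1-\gamma)^3}.
\]
This completes the proof.\hfill$\square$

\section{Proofs of Theorem~\ref{t4} and Corollary~\ref{cor}}
\subsection{Theorem~\ref{t4}}
Parametrize the feasible rays by $\Theta_H=I+H/\sqrt{\theta n}$, with $H\in\cK_n=\sqrt{\theta n}\,E(\cS)$. The sets $\cK_n$ increase, and their union is dense in $\cK$. Let $J_n(H)$ be $\sqrt{n/\theta}$ times the objective, minimized over $d$, at the normalized multiple of $\Theta_H$. For both normalizations the multiplier is $1+O(\norm H_2/\sqrt n)$. We show that, for every $r$,
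\begin{equation}\label{unif}
\sup_{H\in\cH_0,\ \norm H_F\le r}|J_n(H)-\varphi(H-G_n)|=o_P(1).
\end{equation}

The central limit theorem gives $G_n\to G$ in distribution. By \eqref{R}, \eqref{rho} and the law of large numbers, uniformly on the ball,
\[
\sqrt{n/\theta}\,R(\Theta_H)=H-G_n+o_P(1).
\]
The rescaled slack is $(\theta n)^{-1/2}\sum_is_iu_iu_i^H$, where $0\le s_i\le w_i(\Theta_H)=p+o(1)$. It is positive semidefinite. This gives $J_n(H)\ge\varphi(H-G_n)-o_P(1)$.

For the reverse bound, let $P=\sum_{l=1}^p\lambda_lz_lz_l^H$ be the spectral decomposition of a minimizer in the definition of $\varphi(H-G_n)$. Its trace is $O_P(1)$, uniformly on the ball. Fix $\epsilon>0$, and partition the unit sphere into finitely many cells of positive measure and diameter at most $\epsilon$. With probability tending to one, each cell contains at least $c_\epsilon n$ samples. For each $l$, distribute a total slack $\lambda_l\sqrt{\theta n}$ equally among the samples in the cell of $z_l$. Each sample receives $O_P(n^{-1/2})$, which is feasible. The rescaled slack is then within $2\epsilon\Tr P$ of $P$. As $\epsilon$ is arbitrary, \eqref{unif} follows.

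The function $\varphi$ is continuous and positively homogeneous. It is positive on $\cH_0\setminus\{0\}$, because a traceless negative semidefinite matrix is zero. Hence it is comparable to $\norm\cdot_F$ on $\cH_0$. By \eqref{unif} and the localization principle, $\widehat H_n=\sqrt{\theta n}\,E(\hT)$ is bounded in probability. For each fixed $H\in\bigcup_m\cK_m$, \eqref{unif} now gives
\[
\varphi(\widehat H_n-G_n)\le\varphi(H-G_n)+o_P(1).
\]
Pass to a subsequential limit, and let $H$ range over a countable dense set.\hfill$\square$

\subsection{Corollary~\ref{cor}}
By Lemmas~\ref{l1} and~\ref{l2}, $T\to\Theta_0$ in probability. So Theorem~\ref{t4} applies to all the norms in the statement.

(a) For $M\in\cH_0$ we have $\varphi(M)=\min_{P\succeq0}(\Tr P+\alpha\norm{M+P}_F)=\alpha\norm M_F$. Thus every subsequential limit is $(\Pi_\cK G,G)$, which is \eqref{eff}.

(b) Here $\varphi(M)=\norm{M_+}_F$, and the gradient of $\frac12\varphi^2$ is $M_+$. Let $\cA$ be the orthogonal complement of $\cL$ in $\cH$. It contains $I$. If COCA is efficient, then $\Pi_\cL G$ minimizes $\varphi(H-G)$ over $\cL$. Hence $(\Pi_\cL G-G)_+\in\cA$ almost surely. By continuity, $(M^\circ)_+\in\cA$ for every $M\in\cA$.

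Take $M\in\cA$ that is not a multiple of $I$. Put $t_0=\lambda_{\min}(M)$ and $t_{m+1}=t_m+p^{-1}\Tr(M-t_mI)_+$. By induction, $(M-t_mI)_+\in\cA$. The numbers $t_m$ increase to $\lambda_{\max}(M)$ without reaching it. So for large $m$, $(M-t_mI)_+$ is a positive multiple of the top spectral projector of $M$. Subtracting a multiple of this projector merges the two largest distinct eigenvalues. By induction on the number of distinct eigenvalues, all spectral projectors of $M$ lie in $\cA$. Hence $M^2\in\cA$.

For the Toeplitz structure at $I$, let $M_{12}=M_{21}=1$ and $M_{23}=M_{32}=-1$, with all other entries zero. Every diagonal of $M$ sums to zero, so $M\in\cA$. The second superdiagonal of $M^2$ sums to $-1$, so $M^2\notin\cA$.

(c) Write $\Theta_0=\frac32P_1+\frac12P_2$ with orthogonal projectors $P_1,P_2$. Since $I\in\cS$, the space $\cL$ contains the unit norm matrix $D=(P_1-P_2)/\sqrt p$. Every limit $\widehat H$ minimizes, over $\cL$, the function
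\[
f(H)=\tfrac12\norm{(\Theta_0^{1/2}(H-G)\Theta_0^{1/2})_+}_F^2 .
\]
The gradient of $f$ is $\frac94$-Lipschitz, and $\ip{\nabla f(\widehat H)}D=0$. With $A=-\Theta_0^{1/2}G\Theta_0^{1/2}$, this gives
\[
\norm{\widehat H}_F\ge\psi(G):=\tfrac49\ip{\nabla f(0)}D=\frac2{9\sqrt p}\Tr\big(A_+(3P_1-P_2)\big).
\]
By symmetry $\Ex A_+=\frac12\Ex|A|$, and a direct computation gives $\Ex A^2=p\Theta_0-\Theta_0^2/p$. By Cauchy--Schwarz,
\[
\Ex\Tr(P_2|A|)\le\big(\Tr P_2\cdot\Ex\Tr(P_2A^2)\big)^{1/2}\le p^{3/2}/\sqrt8 .
\]
As $p\to\infty$, we have $\Tr(P_1A^2)/p^2\to3/4$ and $\norm G_2/\sqrt p\to2$ in probability \cite{bs}. Since $|A|\succeq A^2/\norm A_2$ and $\norm A_2\le\frac32\norm G_2$, it follows that $\Ex\Tr(P_1|A|)\ge(\frac14-o(1))p^{3/2}$. Therefore, for large $p$,
\[
\Ex\psi(G)\ge\frac p9\Big(\frac34-\frac1{\sqrt8}-o(1)\Big)\ge0.043\,p .
\]
The function $\psi$ is $1$-Lipschitz, and $600^{-1/2}<0.041$. Gaussian concentration gives $\norm{\widehat H}_F^2>p^2/600$ with probability at least $1-e^{-cp^2}$. Along the subsequence, $\theta n\,\ell(\hT)$ converges in distribution to $\norm{\widehat H}_F^2$, and the claim follows.\hfill$\square$

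\end{document}
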